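# The Value of a Source Agent: Near-Minimax Conditional Coverage for Federated Conformal Intervals with a Shared Variance Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated conformal prediction lets a target agent localize its prediction sets with data from source agents, but how much those agents can contribute has remained unknown. We answer this question, up to logarithmic factors, when agents share only a variance profile and each has its own regression function, noise law and covariate density. We assume Hölder functions on $[0,1]^d$, with source regression functions of smoothness $\beta\le1$. The profile and densities are bounded above and below, the noise has bounded fourth moments, and the target noise has a regular symmetric density. At accuracy $\delta$, a source with $m\ge4$ observations has effective sample size
$$\min\{m,\ m^2\delta^{d/(2\beta)},\ m^4\delta^{d/\beta}\},$$
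and these values add across agents. This law determines the minimax error of coverage, conditional on the test point and the data, for prediction intervals at levels above $1/2$. A federated procedure that knows the smoothness parameters attains the rate and retains finite-sample marginal validity. The lower bound holds even with access to all raw data.

## 1 Introduction

Hospitals or devices with very different feature-response relationships may still agree on which instances are hard to predict. Their predictors cannot be shared, but their knowledge of local uncertainty can. Min, Zhang, Peng and Zou [8] exploit this in personalized federated conformal prediction (PFCP). Each agent computes scores with its own predictor, the agents jointly estimate a conditional score distribution, and the target calibrates on its own data. Calibration gives marginal coverage,
$$\mathbb P\{Y_{n+1}\in\widehat C_\alpha(X_{n+1})\}\ge1-\alpha. \tag{1}$$

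The purpose of collaboration is better **test-conditional coverage**, which cannot be obtained nontrivially without assumptions [7]. The synthetic experiments in [8] use agents with different means and noise levels but a common variance profile. They show diminishing returns as agents are added. This raises a basic question: what is the best achievable conditional coverage, and how does it depend on the number and sizes of the agents?

The total sample size does not answer it, because every new agent also brings a new unknown function. For example, a squared held-out residual has conditional mean equal to the noise variance plus the predictor's mean squared error. Averaging over agents does not remove the second term. This is a nonparametric form of the Neyman–Scott problem [10].

**Problem formulation.** Agent $0$ is the target, with $n\ge2$ training and $n$ calibration observations. Source $k\in\{1,\dots,K\}$ has $n_k\ge4$ observations. All observations are independent, and those of agent $k$ follow
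$$Y=\mu_k(X)+\sigma(X)\xi_k,\qquad X\sim f_k\ \text{ on }\mathcal X=[0,1]^d, \tag{2}$$
where $\xi_k$ has mean zero and is independent of $X$. Only $\sigma$ is shared. The functions $\sigma^2$, $\mu_0$ and $\mu_k$ ($k\ge1$) have smoothness $\gamma$, $\beta_0$ and $\beta\le1$, respectively. This is the form of heterogeneity simulated in [8], under different regularity conditions.

The test pair comes from the target, and we study
$$\mathrm{Err}(\widehat C_\alpha,x)=\mathbb E\Big|\mathbb P\{Y_{n+1}\in\widehat C_\alpha(x)\mid X_{n+1}=x,\ \text{data}\}-(1-\alpha)\Big|. \tag{3}$$
Here "data" includes any randomization of the procedure. By Jensen's inequality, (3) also bounds the error of the data-averaged conditional coverage.

**Contributions.** Define the *value* of $m$ observations at accuracy $\delta$, and the unique number $\rho\in(0,1)$, by
$$V(m,\delta)=\min\{m,\ m^2\delta^{d/(2\beta)},\ m^4\delta^{d/\beta}\},\qquad \rho^{2+d/\gamma}\sum_{k=1}^KV(n_k,\rho)=1. \tag{4}$$

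- Under Assumptions 1 and 2 below, for $\alpha<1/2$ and arbitrary source sizes $n_k\ge4$, the minimax value of (3) over prediction intervals has order
$$n^{-2\beta_0/(2\beta_0+d)}+n^{-1/2}+\min\{n^{-\gamma/(2\gamma+d)},\ \rho\}, \tag{5}$$
up to powers of $\log(e/\rho)$ multiplying $\rho$.
- A federated procedure attains this rate in $O(\log(e/\rho))$ rounds. No source fits a regression function. Four observations per source suffice to recover the profile as $K\to\infty$.
- The lower bound identifies the quartic regime in (4). An agent's unknown covariate density can conceal the information in one close pair of observations. In the worst case, a small agent is therefore useful only when its sample contains a second coincidence.

**Related work.** The closest conformal results are [8] and its extension [9]. They bound test-conditional error in terms of the accuracy of an estimated density ratio. Vejling et al. [15] treat agent-specific marginal and calibration-conditional validity under covariate shift, and Hore et al. [5] use localization to exploit multiple sources. To our knowledge, minimax conditional coverage in model (2) has not been determined.

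The closest estimation results concern one sample. Wang et al. [17] showed how a rough mean obstructs variance estimation, and we use their idea of hiding variance in a random mean. Close pairs under random design appear in Robins et al. [11]. Shen et al. [13] found the minimax rate for a variance function when $d=1$, which (4) reproduces at $K=d=1$. Recent work treats a constant variance under a rough design [1, 4]. None of these single-sample problems has the quartic regime.

Correlating design and regression perturbations in a lower bound goes back to [12]. Our construction implements this idea with the Poisson representation of area-interaction processes [2]. Removing a multiplicative agent effect by cross-multiplication is known in panel data as quasi-differencing [3].

## 2 Methodology

Distances on $\mathcal X$ use the maximum norm. Let $\mathcal H(s,L)$ be the Hölder ball of functions whose derivatives of order $0,\dots,\lceil s\rceil-1$ are bounded by $L$, with the highest ones Hölder of order $s-\lceil s\rceil+1$ and constant $L$. Constants $c,C,A$ depend only on $d,\beta,\beta_0,\gamma,L$, and in lower bounds also on $\alpha$.

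### 2.1 Localized conformal prediction on the target agent

Given $\widehat\mu$ and $\widehat\sigma>0$, use the normalized score $|y-\widehat\mu(x)|/\widehat\sigma(x)$, as in [6]. Let $\widehat q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest calibration score, or $\infty$ if that index exceeds $n$. Set
$$\widehat C_\alpha(x)=[\widehat\mu(x)-\widehat q\,\widehat\sigma(x),\ \widehat\mu(x)+\widehat q\,\widehat\sigma(x)]. \tag{6}$$
If $\widehat\mu$ and $\widehat\sigma$ do not use the calibration data, (1) holds by exchangeability [16], whether or not (2) is true.

We fit $\widehat\mu$ by local polynomial regression on half of the target training set and clip it to $[-L,L]$. A target-only estimate $\widehat\sigma^2_{\rm loc}$ is obtained by smoothing the squared residuals on the other half and clipping to $[L^{-2},L^2]$.

### 2.2 Federated estimation of the shared profile

Interval (6) is unchanged when $\widehat\sigma$ is multiplied by a constant. The sources therefore only need to estimate $v=\sigma^2/\int\sigma^2$. Differencing a close pair removes an agent's mean, and comparing two such pairs removes its noise level.

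**Step 1.** Let $T=\lceil C_0\log(e/\rho)\rceil$ and $\delta=T^2\rho$. If $\delta$ exceeds a small constant, return $\widehat v\equiv1$. Otherwise let $h$ and $b$ be the largest powers of $1/2$ not exceeding $\delta^{1/(2\beta)}$ and $\delta^{1/\gamma}$. Write $x\sim x'$ when the points share a dyadic cube of side $h$. Let $\Pi(x,x')$ be the kernel of the $L^2(\mathcal X)$ projection onto functions that are polynomials of degree less than $\gamma$ on each dyadic cube of side $b$.

**Step 2.** A *batch* consists of four disjoint groups $I_1,\dots,I_4$ of $m$ observations from one agent, and has value $V(m,\delta)$. A source with $n_k\ge4T$ supplies a fresh batch with $m=\lfloor n_k/(4T)\rfloor$ to every round. Each other source supplies one batch with $m=\lfloor n_k/4\rfloor$, assigned in turn to the round whose total value is currently smallest.

**Step 3.** Start from $w_0\equiv1$. In round $t$, the server sends $w=w_{t-1}$. For $z=(x,y)$ and $z'=(x',y')$, put $W(z,z')=(y-y')^2$ and $\bar w(z,z')=w(x)+w(x')$. With $Z_i=(X_i,Y_i)$, define
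$$J_{12}(\psi,g)=\frac1{m^2h^d}\sum_{i\in I_1,\,l\in I_2}\psi(X_i)\,\mathbb 1\{X_i\sim X_l\}\,g(Z_i,Z_l),$$
and define $J_{34}$ likewise. Each participating source returns the piecewise polynomial
$$\widehat G_k(x)=J_{12}(\Pi(x,\cdot),\bar w)\,J_{34}(1,W)-J_{12}(\Pi(x,\cdot),W)\,J_{34}(1,\bar w). \tag{7}$$

**Step 4.** The server averages these functions, with weights proportional to the batch values, to obtain $\widehat G$. It sets
$$w_t=w_{t-1}-\zeta\Big(\widehat G-\int\widehat G\Big),$$
where $\zeta$ is a small constant. The output $\widehat v$ is $w_T$ clipped to $[L^{-2},L^2]$.

In (6), take $\widehat\sigma^2=\widehat v$ if $\rho\log^2(e/\rho)\le n^{-\gamma/(2\gamma+d)}$, and take $\widehat\sigma^2=\widehat\sigma^2_{\rm loc}$ otherwise.

### 2.3 Theoretical Analysis

Fix $d\ge1$, $\beta\in(0,1]$, $\beta_0,\gamma>0$ and $L\ge4$.

**Assumption 1.** Model (2) holds with $\sigma^2\in\mathcal H(\gamma,L)$, $\sigma^2\ge1/L$, $\mu_0\in\mathcal H(\beta_0,L)$ and $\mu_k\in\mathcal H(\beta,L)$ for $k\ge1$. For all $k\ge0$, we have $1/L\le f_k\le L$, $\mathbb E\xi_k^2\ge1/L$ and $\mathbb E\xi_k^4\le L$.

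**Assumption 2.** The target noise has a symmetric $L$-Lipschitz density $g_0$ satisfying $|t|g_0(t)\le L$ for all $t$.

The first result reduces conditional coverage to estimation.

**Lemma 2.1.** *Under Assumptions 1 and 2, let $\widehat\mu,\widehat\sigma$ be independent of the calibration data. For every $a>0$, $x\in\mathcal X$ and $\alpha\in(0,1)$, interval (6) satisfies*
$$\mathrm{Err}(\widehat C_\alpha,x)\le C\sup_{z\in\mathcal X}\mathbb E\Big[(\widehat\mu-\mu_0)^2(z)+\Big|\log\frac{\widehat\sigma^2(z)}{a\sigma^2(z)}\Big|\Big]+Cn^{-1/2}.$$

The next result determines what the sources can learn.

**Theorem 2.2 (Shared profile).** *Under Assumption 1, Steps 1–4 give*
$$\sup_x\big[\mathbb E\{\widehat v(x)-v(x)\}^2\big]^{1/2}\le C\rho\log^2(e/\rho).$$
*Conversely, for every $x$ and every estimator $\widetilde v$ based on the source data, some model satisfying Assumption 1, with Gaussian noise, has*
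$$\mathbb E|\widetilde v(x)-v(x)|\ge c\rho\log^{-A}(e/\rho).$$

Write $R(r)=n^{-2\beta_0/(2\beta_0+d)}+n^{-1/2}+\min\{n^{-\gamma/(2\gamma+d)},r\}$.

**Theorem 2.3 (Minimax conditional coverage).** *The procedure of Sections 2.1–2.2 satisfies (1). Under Assumptions 1 and 2, for every $\alpha\in(0,1)$ it also satisfies*
$$\sup_x\mathrm{Err}(\widehat C_\alpha,x)\le C\,R\big(\rho\log^2(e/\rho)\big).$$
*Conversely, let $\alpha<1/2$ and $x\in\mathcal X$. For every interval-valued procedure $\widetilde C_\alpha$ using all agents' raw data, some model satisfying both assumptions, with Gaussian noise, has*
$$\mathrm{Err}(\widetilde C_\alpha,x)\ge c\,R\big(\rho\log^{-A}(e/\rho)\big).$$

## 3 Examples

**The three regimes.** Two observations have squared mean difference $O(\delta)$ when they share a cube of volume $a=\delta^{d/(2\beta)}$. The value of an agent reflects how many such pairs it has.

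| Agent size | Close pairs | Value |
|---|---|---|
| $m\ge a^{-1}$ | A constant fraction of points can be paired | $m$ |
| $a^{-1/2}\le m<a^{-1}$ | About $m^2a$ pairs | $m^2a$ |
| $4\le m<a^{-1/2}$ | Two pairs with probability about $m^4a^2$ | $m^4a^2$ |

**Equal sources.** If all $n_k=m$, then (4) gives
$$\rho=\max\Big\{(Km)^{-\frac1{2+d/\gamma}},\ (Km^2)^{-\frac1{2+d/\gamma+d/(2\beta)}},\ (Km^4)^{-\frac1{2+d/\gamma+d/\beta}}\Big\}.$$
The exponent of $K$ decreases from each regime to the next. Diminishing returns are thus intrinsic to the problem.

**Lipschitz functions.** Let $\beta=\beta_0=\gamma=1$ and $d\ge2$, and ignore logarithms. The target alone achieves error $n^{-1/(2+d)}$. Collaboration can square this error, to $n^{-2/(2+d)}$, and can do no more. The number of sources of size $m$ that is necessary and sufficient has order
$$\max\Big\{\frac{n^2}{m},\ \frac{n^{2+d/(2+d)}}{m^2},\ \frac{n^{2+2d/(2+d)}}{m^4}\Big\}.$$
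When $m=n$, this is $n$ sources.

## 4 Conclusion

In the shared-profile model, the benefit of collaboration is governed by the additive law (4). Large agents contribute in proportion to their observations, intermediate agents in proportion to their pairs, and small agents in proportion to their quadruples. Up to logarithms, a federated conformal procedure obtains all of this benefit while calibrating only on target data.

# A Technical Appendices

## A.1 Proofs

### A.1.1 Proof of Lemma 2.1

Condition on $\widehat\mu,\widehat\sigma$, and let $\Psi(t)=\mathbb P(|\xi_0|\le t)$. By symmetry, the derivative of $\Delta\mapsto\mathbb P(|\xi_0-\Delta|\le t)$ is $g_0(t+\Delta)-g_0(t-\Delta)$. This probability therefore differs from $\Psi(t)$ by at most $L\Delta^2$. Also $|d\Psi/d\log t|\le2L$. Hence the conditional score distribution satisfies
$$\sup_q|F(q\mid z)-\Psi(\sqrt a\,q)|\le D(z):=L^2(\widehat\mu-\mu_0)^2(z)+L\Big|\log\frac{\widehat\sigma^2(z)}{a\sigma^2(z)}\Big|.$$
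For the marginal score distribution $F$, it follows that
$$|F(\widehat q\mid x)-F(\widehat q)|\le D(x)+\int Df_0.$$
Since $F$ is continuous, $F(\widehat q)$ is a uniform order statistic, or equals $1$ when $\widehat q=\infty$. Its mean is within $1/(n+1)$ of $1-\alpha$, and its variance is at most $1/(4n)$. Taking expectations proves the lemma. ∎

### A.1.2 Proof of the upper bound in Theorem 2.2

We may assume that $\delta$ is small, since otherwise the bound is trivial.

**Part 1. Each round has enough value.** Let $N=\sum_kV(n_k,\delta)$. Monotonicity of $V$ and (4) give $\delta^{2+d/\gamma}N\ge T^4$. For $s\le1$ we have $V(sm,\delta)\ge s^4V(m,\delta)$. Each greedily assigned batch has value at most $T$, so round totals differ by at most $T$. Every round therefore has total value at least
$$N/(8T)^4-T\ge c\,\delta^{-2}b^{-d}, \tag{8}$$
where we used $T=O(\log(1/\delta))$.

**Part 2. The mean update.** Let $v^\flat$ be the average of $v$ on each cube of side $b$. Write the current iterate as $w=\Pi v+v^\flat e$. Then $e$ is a piecewise polynomial, $\int v^\flat e=0$, and $\|\Pi v-v\|_\infty\le C\delta$. Put
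$$\|e\|_E^2=|E|^{-1}\int_Ee^2v^\flat.$$
Given $x$, let $B$ be its cube of side $b$, and let $H$ be its cube of side $\max(b,h)$. Write $\mathcal N=1+\|e\|_B+\|e\|_H+\|e\|_{\mathcal X}$. Throughout Parts 2 and 3, condition on earlier rounds.

Let $U_1$ be uniform on $\mathcal X$ and $U_2$ uniform on the cube of side $h$ containing $U_1$. Let $(U_3,U_4)$ be an independent copy. A subscript $i$ on $e$, $v$ or $v^\flat$ means evaluation at $U_i$. For $x'\sim x''$,
$$\mathbb E(W\mid x',x'')=c_k\{v(x')+v(x'')\}+O(\delta),\qquad c_k=\mathbb E\xi_k^2\int\sigma^2.$$
The factors in each product in (7) are independent. Expanding them gives
$$\mathbb E\widehat G(x)=\Pi Me(x)+O(\delta\mathcal N),\qquad Me(x)=\mathbb E[\omega(\widetilde e_{12}-\widetilde e_{34})\mid U_1=x],$$
where
$$\widetilde e_{12}=\frac{v_1^\flat e_1+v_2^\flat e_2}{v_1+v_2}=\frac{e_1+e_2}2+o(1)(|e_1|+|e_2|)\quad\text{as }\delta\to0.$$
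Here $\omega$ is the weighted average over participating agents of $c_k(v_1+v_2)(v_3+v_4)\prod_{i=1}^4f_k(U_i)$. It lies in $[1/C,C]$. It is invariant under swaps within either pair and under exchange of the pairs. In particular, $\int\Pi Me=0$.

**Part 3. The variance.** Suppose $|\psi|\le C\mathbb 1_E/|E|$, where $E$ is $B$ or $\mathcal X$. Let $s_g^2$ be the mean of $g^2$ when the covariates are $(U_1,U_2)$, conditioned on $U_1\in E$.

The kernel $h^{-d}\psi(X)\mathbb 1\{X\sim X'\}g$ has second moment at most $Cs_g^2/(h^d|E|)$. By Cauchy–Schwarz, its conditional mean given either observation has second moment at most $Cs_g^2/|E|$. The two-sample variance decomposition gives
$$|\mathbb EJ_{12}|\le Cs_g,\qquad \operatorname{Var}J_{12}\le\frac{Cs_g^2}{\lambda|E|},\qquad\lambda=\min(m,m^2h^d).$$
We have $s_W\le C$ and $s_{\bar w}\le C\mathcal N$. Independence of $J_{12}$ and $J_{34}$ now yields
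$$\operatorname{Var}\widehat G_k(x)\le C\mathcal N^2b^{-d}(\lambda^{-1}+\lambda^{-2})\le\frac{C\mathcal N^2}{b^dV(m,\delta)}.$$
By (8), the weighted average has variance at most $C\delta^2\mathcal N^2$. Jensen's inequality controls the centering in Step 4. The update can therefore be written as
$$e^+=e-\zeta\,\Pi Me/v^\flat+r,\qquad\mathbb E\,r(x)^2\le C\delta^2\mathcal N^2. \tag{9}$$

**Part 4. Contraction.** If a linear map $Q$ satisfies $\langle Qe,e\rangle\ge c\|e\|^2$ and $\|Qe\|\le C\|e\|$, then $\|e-\zeta Qe\|\le(1-\theta)\|e\|$ for small constants $\zeta,\theta>0$. We apply this on $\mathcal X$, $H$ and $B$. Boundedness follows from Jensen's inequality in each case.

Since $U_1,U_2$ are i.i.d. given their cube, $\operatorname{Cov}(e_1,e_2)\ge0$. Hence
$$\mathbb E(e_1+e_2-e_3-e_4)^2\ge4\operatorname{Var}e_1\ge c\|e\|_{\mathcal X}^2,$$
where the last step uses $\int v^\flat e=0$. The symmetries of $\omega$ give
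$$\int eMe=\tfrac14\mathbb E[\omega(\widetilde e_{12}-\widetilde e_{34})(e_1+e_2-e_3-e_4)]\ge c\|e\|_{\mathcal X}^2.$$

On $H$, the part of $Me$ containing $\widetilde e_{34}$ is bounded by $C\|e\|_{\mathcal X}$. Because $H$ is a union of cubes of side $h$, the other part satisfies
$$\mathbb E[\omega\widetilde e_{12}e_1\mid U_1\in H]=\tfrac12\mathbb E[\omega\widetilde e_{12}(e_1+e_2)\mid U_1\in H]\ge c\|e\|_H^2.$$

If $B\ne H$, then on $B$ we have $Me=ae+O(\|e\|_H+\|e\|_{\mathcal X})$ for a function $a$ with values in $[1/C,C]$.

Now take unconditional expectations, and let $a_E=(\mathbb E\|e\|_E^2)^{1/2}$. Averaging the remainder bound in (9) over each region and using Minkowski's inequality gives
$$\begin{aligned}
a_{\mathcal X}^+&\le(1-\theta+C\delta)a_{\mathcal X}+C\delta,\\
a_H^+&\le(1-\theta+C\delta)a_H+Ca_{\mathcal X}+C\delta,\\
a_B^+&\le(1-\theta+C\delta)a_B+C(a_H+a_{\mathcal X})+C\delta.
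\end{aligned}$$
For a large constant $C_1$, the sum $s=a_B+C_1a_H+C_1^2a_{\mathcal X}$ thus satisfies $s^+\le(1-\theta/2)s+C\delta$. Initially $s\le C$, so $s\le C\delta$ after $T$ rounds when $C_0$ is large.

Equivalence of norms for polynomials gives $|w_T(x)-v(x)|\le C\|e\|_B+C\delta$. Clipping cannot increase this error. ∎

### A.1.3 The information in one agent

Fix $x_0\in\mathcal X$. Let $B_r$ be the closed ball of radius $r$ about $x_0$. For small $\delta$, take $b=C\delta^{1/\gamma}$ and $B=B_b$. Let $\varphi$ be a fixed smooth bump rescaled to $B$, with $0\le\varphi\le1$ and $\varphi(x_0)=1$. Put $u=\varphi^2$ and consider the hypotheses
$$\sigma_0^2=1,\qquad\sigma_1^2=1-\delta u. \tag{10}$$
Both satisfy Assumption 1 if the constant in $b$ is large. Write $\ell=\log(1/\delta)$ and $\mathrm H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Proposition A.1.** *For all small $\delta$ and every $m\ge1$, there are two priors on a source's density, mean and Gaussian noise variance, both supported within Assumption 1, with the following property. The resulting laws $P_0,P_1$ of its $m$ observations under (10) satisfy*
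$$\mathrm H^2(P_0,P_1)\le\ell^A\delta^{2+d/\gamma}V(m,\delta).$$

*Proof.* Set
$$\vartheta=\delta\ell^6,\qquad h=(\delta\ell^{12})^{1/(2\beta)},\qquad\eta=\ell^{-2}.$$
In this proof, $\lesssim$ hides constants and powers of $\ell$. A quantity is *negligible* if it is $O(\delta^a)$ for every $a$, uniformly in $m$. It suffices to prove
$$\mathrm H^2\lesssim\delta^2b^d\times\begin{cases}m,&mh^d>1\quad\text{(large agents)},\\ m^2h^d,&mh^d\le1<m^2h^d\quad\text{(intermediate agents)},\\ m^4h^{2d},&m^2h^d\le1\quad\text{(small agents)}.\end{cases} \tag{11}$$
Negligible terms are smaller than all three bounds.

For covariance matrices $\Sigma,\Sigma'\succeq I/2$, the symmetrized Kullback–Leibler divergence gives
$$\mathrm H^2(N(0,\Sigma),N(0,\Sigma'))\le\tfrac12\|\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}\|_F^2\le2\|\Sigma-\Sigma'\|_F^2. \tag{12}$$
For large agents, take a uniform design, zero mean and unit noise variance. Then (12) proves (11).

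**Part 1. Making a parameter depend on the observed design.** For $\mathbf X=(X_1,\dots,X_m)$ and $\psi:\mathcal X\to[0,2]$, define
$$G_\psi(\mathbf X)=1-\prod_i\{1-\eta\psi(X_i)\}.$$

**Lemma A.2.** *Let $\pi$ be a distribution for a parameter $p$, and let $\Lambda(p,\mathbf X)=\sum_ja_j(p)G_{\psi_j}(\mathbf X)$ be a finite sum with $|a_j(p)|\le\bar a_j$. Suppose $\mathcal X$ has a partition into at most $\delta^{-C}$ cells such that, on each cell, the $\bar a_j$ for which $\psi_j$ is not identically zero sum to at most $\ell$. Then there is a joint law of $p$ and a density $f$ such that, when $X_1,\dots,X_m$ are drawn independently from $f$:*

1. *$1/2\le f\le2$, except with negligible probability;*
2. *the conditional density of any $X_i$ given the others is at most $2$;*
3. *the law of $p$ given $\mathbf X$ is proportional to $e^{\Lambda(p,\mathbf X)}\pi(dp)$.*

*Proof.* Draw $p\sim\pi$, and then independent Poisson counts $N_j$ with means $\bar a_j-a_j(p)$. Put $F=\prod_j(1-\eta\psi_j)^{N_j}$. Reweight this joint law in proportion to $(\int F)^m$, and let $f=F/\int F$.

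The joint law of $(p,N,\mathbf X)$ is now proportional to the original law times $\prod_iF(X_i)\,d\mathbf X$. Summing over the counts gives the factor $\exp\{-\sum_j(\bar a_j-a_j(p))G_{\psi_j}\}$, which proves 3.

Given $p$ and $\mathbf X$, the counts are independent Poisson variables with reduced means. Their total on any cell has mean at most $2\ell$, and exceeds $\ell^2/4$ with negligible probability. Outside these events $1/2\le F\le1$, proving 1.

The conditional density in 2 is proportional to the mean of $F(x)$ under the original law tilted by the other points. That mean lies in $[1-4\eta\ell,1]\subset[1/2,1]$, proving 2. ∎

If $0\le\psi\le1$ and at most two points lie in $\{\psi>0\}$, direct expansion gives
$$\sum_i\psi(X_i)=\frac{4G_\psi-G_{2\psi}}{2\eta},\qquad\sum_{i<l}\psi(X_i)\psi(X_l)=\frac{2G_\psi-G_{2\psi}}{2\eta^2}. \tag{13}$$
If $\psi\psi'=0$, then for every design
$$G_\psi G_{\psi'}=G_\psi+G_{\psi'}-G_{\psi+\psi'}. \tag{14}$$

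**Part 2. Matching the hypotheses.** The parameter $p$ will have $O(\ell)$ coordinates. Let $\pi$ be the standard Gaussian law conditioned on $|p|_\infty\le\ell$. The noise variance is $c(p)=1+\vartheta p_0$, or $1$ when there is no coordinate $p_0$.

Under hypothesis $j$, the mean is a centered Gaussian field with covariance $\mathcal K_j(p)$, independent of $f$ given $p$. Given $p$ and $\mathbf X$, the responses are Gaussian with covariance
$$\Sigma_j(p)=c(p)\operatorname{diag}\{\sigma_j^2(X_i)\}+\{\mathcal K_j(p)(X_i,X_l)\}_{i,l}.$$
These matrices will be affine in $p$, and we extend them affinely outside the box.

Call $\mathbf X$ *matched* if some vector $\tau$, with $|\tau|_\infty\le\delta/\vartheta$, satisfies for all $p$
$$\Sigma_1(p)=\Sigma_0(p+c(p)\tau),\qquad\Lambda(p,\mathbf X)=-c(p)\,p\cdot\tau-\tfrac12c(p)^2|\tau|_2^2. \tag{15}$$
Under hypothesis 1, draw $(p,f)$ from Lemma A.2. Under hypothesis 0, use the same marginal law for $f$ and draw $p\sim\pi$ independently. The design then has the same law under both hypotheses.

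For a matched design, the posterior under hypothesis 1 is proportional to $\exp(-|p+c(p)\tau|_2^2/2)$ on the box. The map $p\mapsto p+c(p)\tau$ is affine and invertible. The image of the box contains $\{|y|_\infty\le\ell-1\}$. Thus the law of $p+c(p)\tau$ is within negligible total variation of $\pi$. By (15), the two conditional response laws differ negligibly.

On other designs, use convexity of $\mathrm H^2$ and (12). This gives
$$\mathrm H^2(P_0,P_1)\le\text{negligible}+2\,\mathbb E\Big[\mathbb 1\{\mathbf X\text{ unmatched}\}\sup_{p,p'}\|\Sigma_1(p)-\Sigma_0(p')\|_F^2\Big], \tag{16}$$
with the supremum over the box.

In each application below, the entries of this difference are $O(\vartheta\ell^2)$. The number of entries that can be nonzero has conditional mean $O(1)$ given any four design points. We cover the unmatched designs by events involving at most four points. The last term in (16) is then $\lesssim\delta^2$ times the sum of their probabilities. Both these conditional means and these probabilities are bounded by volumes, using property 2.

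We also need a short-range correlation kernel. Let $\chi(t)$ equal $1$ for $|t|\le1/4$, equal $\cos\{\pi(|t|-1/4)\}$ for $1/4\le|t|\le3/4$, and vanish otherwise. For $j\in\mathbb Z^d$, put
$$\chi_j(x)=\prod_{a=1}^d\chi\Big(\frac{(x-x_0)_a}{12h}-j_a\Big),\qquad\kappa(x,x')=\sum_j\chi_j(x)\chi_j(x').$$
Then $\kappa(x,x)=1$, and $\kappa=1$ on $B_{3h}\times B_{3h}$. Call two points *linked* if their distance is at most $18h$. The kernel vanishes on all other pairs.

**Part 3. The case $b\ge h$.** Let $\varrho(x,x')=\varphi(x)\varphi(x')\kappa(x,x')$. The product $\varrho\kappa$ is the covariance of $\varphi\sum_{j,j'}Z_{jj'}\chi_j\chi_{j'}$, where the $Z_{jj'}$ are independent standard Gaussians.

*Intermediate agents.* Use a uniform design, unit noise variance, $\mathcal K_0=0$ and $\mathcal K_1=\delta\varrho\kappa$. The covariance diagonals agree. Off the diagonal, the matrices differ by at most $\delta$, and only at linked pairs in $B$. Inequality (12) gives $\mathrm H^2\le C\delta^2m^2b^dh^d$.

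*Small agents.* Use the single coordinate $p_0$, with
$$\mathcal K_0=\vartheta(\ell-p_0)\kappa,\qquad\mathcal K_1=\mathcal K_0+c(p)\delta\varrho\kappa.$$
Every diagonal entry of $\Sigma_0$ and $\Sigma_1$ equals $1+\vartheta\ell$. Suppose that no linked pair meets $B$, or that the design has exactly one linked pair. Then the first identity in (15) holds with
$$\tau=-\frac\delta\vartheta\sum_{i<l}\varrho(X_i,X_l),\qquad\text{and also}\qquad\tau^2=\frac{\delta^2}{\vartheta^2}\sum_{i<l}\varrho(X_i,X_l)^2.$$

Represent these two sums by (13), using $\psi=\varphi\chi_j$ and $\psi=\varphi^2\chi_j\chi_{j'}$. On the designs just described, each such function is positive at no more than two points. This defines $\Lambda$ and makes these designs matched. Its coefficients are $O(\ell\delta/(\vartheta\eta^2))=O(1/\ell)$, and each cube of side $h$ meets $O(1)$ supports. Lemma A.2 applies.

Only linked pairs contribute entries to (16). Their conditional expected number is $O(1+m^2h^d)=O(1)$. An unmatched design has a linked pair meeting $B$ and a second linked pair. The probabilities of these three-point and four-point events sum to $O(m^4b^dh^{2d})$. This proves (11).

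**Part 4. The case $b<h$.** Let $S_r$ be a $1/r$-Lipschitz function with values in $[0,1]$ that equals $1$ on $B_r$ and vanishes outside $B_{2r}$. Write $(f\otimes g)(x,x')=f(x)g(x')$. In this part $\mathcal K_0=\mathcal K_1$.

*Intermediate agents.* Use one coordinate $p_1$, with covariance $\vartheta(\ell+p_1)S_h\otimes S_h$. Consider two kinds of design:

- (a) No point lies in $B$.
- (b) Exactly one point lies in $B_{2h}$.

For these designs, the first identity in (15) holds with $\tau_1=-(\delta/\vartheta)\sum_iu(X_i)$. The required value of $\Lambda$ is
$$\sum_i\Big\{\frac{c(p)p_1\delta}{\vartheta}u(X_i)-\frac{c(p)^2\delta^2}{2\vartheta^2}u(X_i)^2\Big\}. \tag{17}$$
Represent it by (13) with $\psi=u$ and $\psi=u^2$. Only points in $B_{2h}$ contribute to (16), and their number has bounded conditional second moment because $mh^d\le1$. An unmatched design has one point in $B$ and another in $B_{2h}$. These events have total probability $O(m^2b^dh^d)$, as required.

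*Small agents.* We must also hide a lone close pair, at almost every possible separation. Call two dyadic cubes of equal side *separated* if their integer indices differ by at least $2$ in some coordinate. Two distinct points determine a unique coarsest separated pair of cubes $Q,Q'$. Call their side $\varepsilon$ the *scale* of the two points. The cube indices differ by at most $3$, and the distance between the points lies in $[\varepsilon,4\varepsilon]$.

Let $\varepsilon_0=m^{1/d}h^2$. There are $O(\ell)$ dyadic scales $\varepsilon\in[\varepsilon_0,3h]$. For each, set
$$r_\varepsilon=12h^2/\varepsilon\in[4h,\ 12m^{-1/d}].$$
Color the cubes of side $\varepsilon$ by their indices modulo $5$. For a color $s$, let $E_{\varepsilon,s}$ be the union of its cubes, and define
$$D_{\varepsilon,s}=S_{2h}\,\{1-\operatorname{dist}(\cdot,E_{\varepsilon,s})/\varepsilon\}_+,\qquad\Gamma_{\varepsilon,s}=S_{r_\varepsilon}\otimes D_{\varepsilon,s}+D_{\varepsilon,s}\otimes S_{r_\varepsilon}.$$
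Use the coordinates $p_0$, $p_1$ and all $p_{\varepsilon,s}$, with covariance
$$\begin{aligned}
\mathcal K={}&\vartheta(\ell-p_0)\kappa+\vartheta(\ell+p_1)S_h\otimes S_h\\
&+\vartheta\sum_{\varepsilon,s}\Big\{p_{\varepsilon,s}\Gamma_{\varepsilon,s}+\ell(h/\varepsilon)^{2\beta}S_{r_\varepsilon}\otimes S_{r_\varepsilon}+\ell(\varepsilon/h)^{2\beta}D_{\varepsilon,s}\otimes D_{\varepsilon,s}\Big\}.
\end{aligned}$$
Since $|p_{\varepsilon,s}|\le\ell$, each expression in braces is the covariance of a Gaussian linear combination of $S_{r_\varepsilon}$ and $D_{\varepsilon,s}$.

Designs (a) and (b) use the same shift as before. We add a third kind:

- (c) Exactly two points $x,x'$ lie in $B_{2h}$, at least one lies in $B$, and their scale is $\varepsilon\ge\varepsilon_0$. No other point lies in $B_{2r_\varepsilon}$, and there is no other linked pair.

Let $s,s'$ be the colors of $x,x'$, and abbreviate $u=u(x)$ and $u'=u(x')$. The cube of $x'$ is separated from every cube of color $s$. Thus $D_{\varepsilon,s}(x)=1$ and $D_{\varepsilon,s}(x')=0$, and symmetrically for $s'$. Take
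$$\tau_0=-\frac{\delta(u+u')}{2\vartheta},\qquad\tau_{\varepsilon,s}=-\frac{\delta u}{2\vartheta},\qquad\tau_{\varepsilon,s'}=-\frac{\delta u'}{2\vartheta},$$
with all other coordinates zero. The matrix $\Sigma_0(p+c(p)\tau)-\Sigma_0(p)$ vanishes outside the block of these two points. On that block it equals
$$c(p)\delta\left\{\frac{u+u'}2\begin{pmatrix}0&1\\1&0\end{pmatrix}-\frac u2\begin{pmatrix}2&1\\1&0\end{pmatrix}-\frac{u'}2\begin{pmatrix}0&1\\1&2\end{pmatrix}\right\}=-c(p)\delta\begin{pmatrix}u&0\\0&u'\end{pmatrix}.$$
This is exactly $\Sigma_1(p)-\Sigma_0(p)$.

It remains to define $\Lambda$. For fixed $Q,Q'$, the value required by (15), minus (17), is a linear combination of monomials $u^a(u')^{a'}$ with $1\le a+a'\le2$. Its coefficients are $O(\ell\delta/\vartheta)$. Replace each monomial by
$$\eta^{-2}G_\psi G_{\psi'},\qquad\psi=u(\cdot)^a\mathbb 1_{Q\cap B_{2h}},\quad\psi'=u(\cdot)^{a'}\mathbb 1_{Q'\cap B_{2h}}.$$
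Add these terms to the representation of (17), over all unordered coarsest separated pairs at the chosen scales.

The new terms vanish on designs (a) and (b). On a design of kind (c), only the cube pair determined by $x,x'$ contributes, and it contributes the required amount. All three kinds of design are therefore matched. By (14), $\Lambda$ has the form required in Lemma A.2. Each cube at the smallest scale meets $O(\ell)$ supports, with coefficients $O(1/\ell)$, so the lemma applies.

The entries in (16) involve either a linked pair or only points of $B_{24m^{-1/d}}$. Their conditional expected number is $O(1)$. An unmatched design has a point in $B$ and another in $B_{2h}$, together with at least one of the following events.

| Additional event | Order of the total probability |
|---|---|
| A second linked pair, which includes a third point in $B_{2h}$ | $m^4b^dh^{2d}$ |
| The two points have scale below $\varepsilon_0$ | $m^2b^d\varepsilon_0^d=m^3b^dh^{2d}$ |
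| They have scale $\varepsilon\ge\varepsilon_0$, and a third point lies in $B_{2r_\varepsilon}$ | $\sum_\varepsilon m^3b^d\varepsilon^dr_\varepsilon^d=O(\ell m^3b^dh^{2d})$ |

This proves (11) in the remaining case.

**Part 5. The priors lie in the model.** Every mean constructed above is a sum of $O(\ell)$ layers. A layer of width $r\in\{h,\varepsilon,r_\varepsilon\}$ consists of functions with bounded overlap that are bounded by $1$ and are $C/r$-Lipschitz. Their Gaussian coefficients have standard deviation at most $C(\vartheta\ell)^{1/2}(r/h)^\beta$.

There are at most $\delta^{-C}$ coefficients. Except with negligible probability, all are within $\ell$ standard deviations of zero. Since $\beta\le1$ and $r\le12$, both the supremum and the $\beta$-Hölder constant of the mean are then at most
$$C\ell^2(\vartheta\ell)^{1/2}h^{-\beta}=C\ell^{-1/2}\le L.$$
Also $c(p)=1+o(1)$, and $1/2\le f\le2$ except with negligible probability. Replace any draw violating Assumption 1 by the uniform density, zero mean and unit noise variance. This changes both data laws negligibly in total variation and preserves (11). ∎

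### A.1.4 Proof of the lower bound in Theorem 2.2

Take $x_0=x$ and use the priors of Proposition A.1 independently across sources. For $\delta\le\rho$, subadditivity of squared Hellinger distance and (4) bound the total by
$$\ell^A\delta^{2+d/\gamma}\sum_kV(n_k,\delta)\le\log^A(1/\delta)\,(\delta/\rho)^2. \tag{18}$$
We have $\log(1/\delta)\le\log(e/\rho)\{1+\log(\rho/\delta)\}$. Hence (18) is below any prescribed constant whenever $\delta\le c\rho\log^{-A}(e/\rho)$, for a sufficiently small $c$.

The normalized profiles at $x$ are $1$ and $(1-\delta)/(1-\delta\int u)$. They differ by at least $\delta/2$. Le Cam's two-point argument, with $\delta=c\rho\log^{-A}(e/\rho)$, completes the proof. ∎

### A.1.5 Proof of Theorem 2.3

**Part 1. Upper bound.** Marginal coverage was noted in Section 2.1. For smoothness $s$, use local polynomials of degree $\lceil s\rceil-1$ and bandwidth $n^{-1/(2s+d)}$ [14]. Because $f_0$ is bounded above and below, Bernstein's inequality shows that the local Gram matrix is well conditioned with probability $1-O(1/n)$, uniformly in the evaluation point. On this event the weights reproduce polynomials, have bounded absolute sum, and have squared sum $O(n^{-2s/(2s+d)})$. Consequently
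$$\sup_z\mathbb E(\widehat\mu-\mu_0)^2(z)\le Cn^{-2\beta_0/(2\beta_0+d)}.$$

The squared held-out residuals have bounded conditional variance. Their conditional mean is $a\sigma^2+(\widehat\mu-\mu_0)^2$, where $a=\mathbb E\xi_0^2$. The same weight bounds, with $s=\gamma$, give
$$\sup_z\mathbb E|\widehat\sigma_{\rm loc}^2(z)-a\sigma^2(z)|\le C\{n^{-\gamma/(2\gamma+d)}+n^{-2\beta_0/(2\beta_0+d)}\}.$$
Apply Lemma 2.1 with this estimate or with Theorem 2.2, according to the choice of $\widehat\sigma$. Clipping makes the logarithm Lipschitz on the relevant range.

**Part 2. Lower bound.** For an interval $I$ and a standard Gaussian $Z$, put
$$e_I(a,s)=\mathbb P(a+\sqrt sZ\in I)-(1-\alpha).$$
We claim that, uniformly in $I$ and for small $\Delta>0$,
$$\sum_{a\in\{-\Delta,0,\Delta\}}|e_I(a,1)|\ge c\Delta^2,\qquad|e_I(0,1)|+|e_I(0,1-\Delta)|\ge c\Delta. \tag{19}$$
This is immediate if $|e_I(0,1)|\ge\frac12\min(\alpha,\frac12-\alpha)$. Otherwise $I$ has endpoints $-t,t'$, where both $t$ and $t'$ are bounded away from zero and at least one is bounded above. With $\phi$ denoting the standard Gaussian density, at $(0,1)$ we have
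$$\partial_a^2e_I=2\partial_se_I=-t\phi(t)-t'\phi(t')\le-c.$$
The next derivatives are bounded uniformly in $I$, so Taylor's theorem proves (19).

If nonnegative losses under laws $P_j$ always sum to at least $D$, their expectations sum to at least $D\int\min_jdP_j$. We apply this to three experiments. In each, the target has uniform covariates and Gaussian noise, and small constants keep $\int\min_jdP_j\ge1/2$.

1. Fix the sources and take $\sigma\equiv1$. Let the target mean be zero or a smooth bump at $x$ of height $\pm\Delta$ and width $C\Delta^{1/\beta_0}$. The squared Hellinger distances are $O(n\Delta^{2+d/\beta_0})$. Taking $\Delta=cn^{-\beta_0/(2\beta_0+d)}$ in (19) gives the first term of $R$.

2. Fix the sources, take $\sigma\equiv1$ and $\mu_0=0$, and let the target noise variance be $1$ or $1-cn^{-1/2}$. This gives the second term.

3. Use (10) with $x_0=x$ and the source priors of Proposition A.1. Give the target zero mean and unit noise variance. Its squared Hellinger contribution is $O(n\delta^{2+d/\gamma})$. By (18), we may take
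$$\delta=c\min\{n^{-\gamma/(2\gamma+d)},\ \rho\log^{-A}(e/\rho)\}.$$
The target variance at $x$ is $1$ or $1-\delta$, so (19) gives the third term.

The largest of the three terms is at least a third of their sum. ∎

## A.2 Limitations

The bounds leave a logarithmic gap, and the procedure needs the constants of Assumption 1. We have not determined the rate for source smoothness $\beta>1$. The lower bound uses rough, agent-specific covariate densities, so faster rates may be possible when these are smooth or common. It concerns intervals and criterion (3), and does not extend automatically to general sets or to coverage averaged over the data. The conditional guarantee requires a shared profile and symmetric target noise, although marginal validity requires neither. Finally, the protocol exchanges summaries but carries no formal privacy guarantee.
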